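\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Local Training of Variational Quantum Algorithms Is NP-Hard: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Variational quantum algorithms (VQAs) are usually trained by local optimization. Koh, Mundo, Sakos, and Varvitsiotis recently showed that, for every $p\geq 1$, it is strongly $\mathsf{NP}$-hard to come closer than $\pi/2$ in $\ell_p$-distance to a local minimizer of a VQA training objective. Their argument builds on the Ahmadi--Zhang analysis of quadratic programs, which in turn builds on the Motzkin--Straus theorem. In this Letter, we give a short proof that needs neither. We exhibit a quadratic form on the unit cube with the following property: if a given graph has a stable set of size $k$, then every local minimizer is the indicator vector of a stable set of at least that size. An approximate local minimizer can therefore be rounded to a solution of \textsc{Stable Set}. The proof retains the radius $\pi/2$, strong hardness, efficient classical evaluation, and the restriction to single-qubit rotations with a diagonal two-local observable.
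\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms (VQAs) divide a computation between a parameterized quantum circuit and a classical optimizer~\cite{cerezo}. They have been proposed for tasks ranging from quantum chemistry~\cite{peruzzo} to combinatorial optimization~\cite{farhi}, and in each case their usefulness depends on how much work is left to the optimizer.

Given a circuit $U(\theta)$ and an observable $H$, the optimizer tries to make the training objective $F(\theta)=\langle 0|U(\theta)^\dagger HU(\theta)|0\rangle$ small. Bittel and Kliesch proved that global minimization of $F$ is $\mathsf{NP}$-hard~\cite{bittel}. Koh, Mundo, Sakos, and Varvitsiotis proved that it is strongly $\mathsf{NP}$-hard even to come closer than $\pi/2$ to a \emph{local} minimizer~\cite{koh}. The radius has since been enlarged, for $\ell_p$-distances with finite $p$, by taking disjoint copies of their instances~\cite{senge}.

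The proof in Ref.~\cite{koh} imports two results of Ahmadi and Zhang~\cite{ahmadi} about a quadratic form attached to a graph and a threshold $k$. The first is that the form is strictly copositive if the graph has no stable set of size $k$. It is deduced from the Motzkin--Straus theorem~\cite{motzkin}. The second is that the form otherwise has no local minimizer on the nonnegative orthant. It is proved by passing to a quartic form, examining its Hessian, and applying the Motzkin--Straus theorem again, now to an induced subgraph. Both results are then carried from the orthant to the cube, and from the cube to the circuit parameters. A more recent hardness proof for local minimization on the cube~\cite[Corollary~B.1]{kontogiannis} starts from \textsc{Subset Sum} and so does not give strong hardness. Is there a direct route to the full theorem?

In this Letter, we give one. The only result that we use without proof is the $\mathsf{NP}$-completeness of \textsc{Stable Set}~\cite{karp}.

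The idea is to make each local minimizer a certificate. We raise the weight of the edges in the Ahmadi--Zhang form from $k-\frac12$ to the number of vertices, and leave its diagonal alone. On a yes-instance, a few lines of calculus then show that every local minimizer over the cube is the indicator vector of a stable set of size at least $k$. Such a set can be read off from an approximate minimizer and checked, so no-instances need no analysis. Copositivity, the quartic form, and the Motzkin--Straus theorem all drop out.

Several ingredients come from earlier work. The homogeneous form, its half-integer threshold, and the descent from the origin are those of Ref.~\cite{ahmadi}, which draws on Ref.~\cite{deklerk}. Shifting weight between two vertices is the device of Motzkin and Straus~\cite{motzkin}. Bomze perturbed their program so that its local optima on the simplex correspond to maximal cliques~\cite{bomze,hungerford}, and edge penalties are known to force binary local minimizers on the cube~\cite{pajouh,alkhouri}. In those formulations every maximal clique or stable set gives a local optimum, so one can be found greedily. Our observation is that a heavy edge penalty combined with the homogeneous form keeps the local minimizers binary while excluding all nonempty sets of size less than $k$.

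To pass from the cube to VQA training, we use the trigonometric substitution and the circuit of Ref.~\cite{koh}. We include the short verification of both.

\section{Main result}

We first fix terminology. A \emph{Hermitian trigonometric polynomial} is a finite sum
\begin{equation}
f(\theta)=\sum_{\omega\in\mathbb{Z}^n}c_\omega\,\mathrm{e}^{\mathrm{i}\omega^{\mathsf T}\theta},
\qquad c_{-\omega}=\overline{c_\omega},
\end{equation}
and its \emph{total Fourier degree} is the largest $\|\omega\|_1$ with $c_\omega\neq0$. A \emph{local minimizer} is a point that minimizes a function over some neighborhood of that point in the domain. For functions of $\theta$, the domain may be taken to be either $[0,2\pi]^n$ or $\mathbb{R}^n$; the proofs cover both.

Inputs and outputs consist of rational numbers written in binary. A search problem is \emph{strongly $\mathsf{NP}$-hard} if it is $\mathsf{NP}$-hard on instances whose numerators and denominators are bounded by a polynomial in the input length~\cite{garey}. As in Ref.~\cite{koh}, the reduction calls the solver once.

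The theorem to be proved is the following. We have written the properties of the hard instances into its statement.

\begin{theorem}[Koh \emph{et al.}~\cite{koh}]\label{thm:main}
Let $1\le p\le\infty$. Given a circuit $U(\theta)$ and an observable $H$, it is strongly $\mathsf{NP}$-hard to find $\theta\in[0,2\pi]^n$ such that $\|\theta-\theta^\star\|_p<\pi/2$ for some local minimizer $\theta^\star$ of the training objective $F$. In particular, it is strongly $\mathsf{NP}$-hard to find a local minimizer. This holds even if $U$ is one layer of single-qubit rotations with shared parameters, $H$ is diagonal and two-local, and $F$ can be evaluated efficiently on a classical computer.
\end{theorem}

We deduce it from its counterpart for trigonometric polynomials, which we also reprove.

\begin{proposition}[Koh \emph{et al.}~\cite{koh}]\label{prop:trig}
Let $1\le p\le\infty$. Given the coefficients of a Hermitian trigonometric polynomial $f$ of total Fourier degree at most $2$, it is strongly $\mathsf{NP}$-hard to find $\theta\in[0,2\pi]^n$ such that $\|\theta-\theta^\star\|_p<\pi/2$ for some local minimizer $\theta^\star$ of $f$.
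\end{proposition}

A set of vertices of a graph is \emph{stable} if no two of them are adjacent. An instance of \textsc{Stable Set} is a simple graph $G$ on $\{1,\dots,n\}$ together with an integer $1\le k\le n$. Deciding whether $G$ has a stable set of size $k$ is $\mathsf{NP}$-complete~\cite{karp}. Let $A$ be the adjacency matrix of $G$, $I$ the identity matrix, and $J$ the all-ones matrix, and put
\begin{equation}\label{eq:M}
q(x)=x^{\mathsf T}Mx,\qquad M=\bigl(k-\tfrac12\bigr)I+nA-J.
\end{equation}
We write $\mathbf{1}_S$ for the indicator vector of a set $S$ of vertices.

\begin{lemma}\label{lem:cube}
If $G$ has a stable set of size $k$, then every local minimizer of $q$ over $[0,1]^n$ equals $\mathbf{1}_S$ for some stable set $S$ with $|S|\ge k$.
\end{lemma}

\begin{proof}
If $W$ is a stable set of size $k$, then $q(\varepsilon\mathbf{1}_W)=-k\varepsilon^2/2<q(0)$ for all $\varepsilon>0$. Hence a local minimizer $x$ has nonempty support $S=\{i:x_i>0\}$. Put $s=\sum_i x_i\le n$ and
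\begin{equation}\label{eq:g}
g_i=\frac12\frac{\partial q}{\partial x_i}(x)=\bigl(k-\tfrac12\bigr)x_i+n(Ax)_i-s.
\end{equation}
A positive coordinate can be decreased, and it can also be increased unless it equals $1$. So for every $i\in S$,
\begin{equation}\label{eq:first}
g_i\le0,\quad\text{with equality if }x_i<1.
\end{equation}

Suppose that $i,j\in S$ are adjacent. Then $g_i\le 0$ gives $nx_j<s\le n$, so $x_j<1$, and likewise $x_i<1$. Thus $g_i=g_j=0$. For small $\varepsilon>0$, the point $y=x+\varepsilon(e_i-e_j)$ lies in the cube and satisfies
\begin{equation}\label{eq:shift}
q(y)-q(x)=\varepsilon^2(2k-1-2n)<0,
\end{equation}
a contradiction. Therefore $S$ is stable.

It follows that $g_i=(k-\frac12)x_i-s$ for $i\in S$. If $x_i$ is the largest coordinate, then $(k-\frac12)x_i\le s\le|S|x_i$, so $|S|\ge k$. If $x_i$ is the smallest positive coordinate, then $s\ge|S|x_i\ge kx_i$, so $g_i<0$, and \eqref{eq:first} forces $x_i=1$. Hence $x=\mathbf{1}_S$.
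\end{proof}

It remains to change variables and round.

\begin{proof}[Proof of Proposition~\ref{prop:trig}]
Given $G$ and $k$, let $f(\theta)=q(T(\theta))$, where
\begin{equation}\label{eq:T}
T_i(\theta)=\sin^2(\theta_i/2)=\tfrac12-\tfrac14\mathrm{e}^{\mathrm{i}\theta_i}-\tfrac14\mathrm{e}^{-\mathrm{i}\theta_i}.
\end{equation}
This is a Hermitian trigonometric polynomial of total Fourier degree at most $2$. The entries of $M$ are multiples of $1/2$ of magnitude at most $n$. So the $O(n^2)$ coefficients of $f$ are multiples of $1/32$ of magnitude at most $n^3$, and they can be computed in polynomial time.

Suppose that $G$ has a stable set of size $k$, and let $\theta^\star$ be a local minimizer of $f$. It lies in some cell $\prod_i[m_i\pi,(m_i+1)\pi]$ of the domain, with $m_i\in\mathbb{Z}$. Since $T$ maps this cell homeomorphically onto $[0,1]^n$, the point $T(\theta^\star)$ is a local minimizer of $q$ over the cube. By Lemma~\ref{lem:cube}, it equals $\mathbf{1}_S$ for a stable set $S$ with $|S|\ge k$. Thus $\theta_i^\star$ is an odd multiple of $\pi$ for $i\in S$ and an even multiple for $i\notin S$. If $\theta\in[0,2\pi]^n$ and $\|\theta-\theta^\star\|_p<\pi/2$, then $|\theta_i-\theta_i^\star|<\pi/2$ for all $i$, and so
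\begin{equation}\label{eq:round}
S=\{i:\pi/2<\theta_i<3\pi/2\}.
\end{equation}

We can now decide \textsc{Stable Set} from the solver's output $\theta$, without even computing digits of $\pi$. Sort the vertices by $\theta_i$, and accept if and only if some $k$ consecutive vertices form a stable set. On a yes-instance we accept, because the vertices of $S$ are consecutive by \eqref{eq:round}. On a no-instance there is no stable set of size $k$, so we reject.
\end{proof}

\section{Reduction to VQA training}

We finish by realizing the polynomial $f=q\circ T$ as a training objective, using the circuit of Ref.~\cite{koh} with the matrix \eqref{eq:M}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $2n$ qubits. Let $X_j$ and $Z_j$ be the Pauli operators on qubit $j$, and let $P_j=(I-Z_j)/2$ be the projector onto its state $|1\rangle$. Set
\begin{align}
U(\theta)&=\prod_{i=1}^n\mathrm{e}^{-\mathrm{i}\theta_iX_i/2}\,\mathrm{e}^{-\mathrm{i}\theta_iX_{n+i}/2},\\
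H&=\sum_{i,j=1}^nM_{ij}P_iP_{n+j}.
\end{align}
When the product state $U(\theta)|0^{2n}\rangle$ is measured in the computational basis, the $2n$ outcomes are independent, and qubits $i$ and $n+i$ each give $1$ with probability $\sin^2(\theta_i/2)$. Hence
\begin{equation}
F(\theta)=\sum_{i,j=1}^nM_{ij}\sin^2(\theta_i/2)\sin^2(\theta_j/2)=f(\theta),
\end{equation}
a formula that can be evaluated classically in time polynomial in the input length and the number of digits required. The circuit is one layer of single-qubit rotations. The observable is diagonal and two-local, and its $O(n^2)$ Pauli coefficients are multiples of $1/8$ of magnitude at most $n^3$. Both can be written down in polynomial time. Since $F=f$, the reduction proving Proposition~\ref{prop:trig} applies unchanged.
\end{proof}

\section{Concluding remarks}

We have derived the hardness of local VQA training from one elementary lemma, by which a point near a local minimizer reveals a large stable set whenever there is one. The lemma depends on the heavier edge weight and fails for the matrix $(k-\frac12)(A+I)-J$ of Refs.~\cite{ahmadi,koh}. For a single edge and $k=1$, that matrix is $-J/2$, and the only local minimizer is $(1,1)$, whose support is not stable.

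The hypothesis of Lemma~\ref{lem:cube} was used only to exclude the origin. On a no-instance, the same proof therefore rules out every nonzero local minimizer, and by compactness the origin is the unique one. The dichotomy of Ref.~\cite{koh} thus holds for our form as well, although the reduction does not need it.

\section*{Data Availability}
This work is theoretical and has no associated data.

\end{document}
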